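# Exact coupling of empirical copulas

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 60E05, 60F15, 62H05, 62G30

**Keywords:** Empirical copula; Distributional transform; Maximal coupling; Total variation; Ergodicity

**Abstract.** Faugeras (2015) showed that, for an ergodic sample from a purely discrete distribution, representers of the empirical copulas given by the distributional transform can be made to converge almost surely. We show that they can be made *equal* to their limit from a finite random index on. This holds for all discrete distributions and all ergodic, not necessarily stationary, samples if and only if the randomizer has a lower semicontinuous density. The empirical copulas then converge in total variation. The same conclusions hold for kernel-smoothed empirical copulas of discrete data, with a regular product kernel and any vanishing bandwidth. For a randomizer with independent components we go further. We find the exact $n^{-1/2}$ asymptotics of the tail of the optimal coupling time, for integer-valued vectors under moment and mixing conditions. For an i.i.d. sample from an arbitrary distribution, we compute the limit of the total variation distance and the largest probability with which the representers can eventually coincide.

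## 1. Introduction

Let $\mathbf X$ be a random vector in $\mathbb R^d$, $d\ge2$, with law $\mu$, cdf $F$, marginal cdfs $G_j$ and marginal quantile functions $Q_j$. Put $p(\mathbf x)=\mu\{\mathbf x\}$ and $p_j(x)=G_j(x)-G_j(x-)$, and let $A_j$ be the set of atoms of $G_j$. Operations on vectors are componentwise, and $\mathbf x_{-j}$ is $\mathbf x$ without its $j$th component. We write $\lambda$ for Lebesgue measure, $\Pi$ for the independence copula, and $d_{TV}(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$.

### 1.1. Copula representers

Let $\mathbf V$, the *randomizer*, be independent of $\mathbf X$ and have a copula $R$ as its cdf. The distributional transform is
$$\mathbf U=\mathbf G(\mathbf X,\mathbf V),\qquad G_j(x,v)=G_j(x-)+v\,p_j(x).$$
It has uniform margins and satisfies $X_j=Q_j(U_j)$ a.s., so its cdf $C$ is a copula of $F$; see Rüschendorf [12]. Let $\gamma$ be its law. Any vector with law $\gamma$ is a *representer* of $C$. For $R=\Pi$, $C$ is the checkerboard, or multilinear, copula.

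Given a sample $\mathbf X_1,\mathbf X_2,\dots$, a subscript $n$ marks the same objects built from the empirical measure $\mu_n$, with the same $R$. In particular, $C_n$ is a genuine copula, with law $\gamma_n$. The sample is called *ergodic* if
$$\mu_n(B)\to\mu(B)\quad\text{a.s., for every Borel set }B. \tag{1}$$
Stationary ergodic sequences with marginal $F$ satisfy (1), but stationarity is not required. For discrete $F$, Scheffé's lemma reduces (1) to the convergence of the frequencies of the atoms, which is the hypothesis of [6]. In general, (1) gives $\|F_n-F\|_\infty\to0$ a.s. by the usual Glivenko–Cantelli argument.

### 1.2. Known convergence results

The main result of Faugeras [6, Theorem 3.1 and Corollary 3.2] concerns a purely discrete $F$ and an ergodic sample. For almost every realization, it provides representers with $\hat{\mathbf U}_n\to\hat{\mathbf U}$ a.s., whence $\|C_n-C\|_\infty\to0$. For kernel-smoothed empirical copulas, [6, Theorem 3.3] gives weak convergence along a subsequence; see also [5]. Faugeras and Rüschendorf [7] use a.s. constructions of this kind for multivariate quantiles.

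Other work concerns the fluctuations of the cdf. Genest, Nešlehová and Rémillard obtain weak limits of $\sqrt n(C_n-C)$ for count data [8], and for arbitrary margins under a differentiability condition [9]. Bücher, Segers and Volgushev [3] treat nonsmooth copulas with continuous margins. For continuous data aggregated on a coarser grid, recent results cover the checkerboard copula process [4] and the convergence of conditional distributions [1,13]. To our knowledge, convergence of $\gamma_n$ itself in total variation has not been characterized, and the stronger property below has not been studied.

### 1.3. Exact coupling

Fix a realization of the sample. A *coupling* is a family $\hat{\mathbf U}_n\sim\gamma_n$, $\hat{\mathbf U}\sim\gamma$ on one auxiliary probability space, with probability $P^*$. Its *coupling time* is
$$\mathcal N=\inf\{n:\ \hat{\mathbf U}_m=\hat{\mathbf U}\text{ for all }m\ge n\}.$$
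The coupling is *exact* if $P^*(\mathcal N<\infty)=1$. Since
$$d_{TV}(\gamma_n,\gamma)\le P^*(\mathcal N>n), \tag{2}$$
exact coupling implies total variation convergence, and the latter implies uniform convergence of the copulas. Both implications turn out to be strict.

In [6] the *data* are coupled exactly. The representers are then the images of one point under two different maps, $\mathbf G_n$ and $\mathbf G$, and in general they do not meet. We couple the representers directly.

### 1.4. Outline

Section 2 contains two preliminary results. Section 3 keeps the setting of [6]. Its main result, Theorem 3.1, replaces a.s. convergence by exact coupling and identifies the randomizers for which this is always possible. Theorem 3.3 treats kernel smoothing. Theorem 3.4 gives the tail of the coupling time for $R=\Pi$, under moment and mixing conditions.

Section 4 drops discreteness, with $R=\Pi$. For i.i.d. samples, it gives necessary and sufficient conditions on $F$ for total variation convergence and for exact coupling. Section 5 draws a consequence for dependence measures. Three auxiliary proofs are in the Appendix.

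## 2. Maximal coupling of empirical copulas

### 2.1. Coupling of a sequence of laws

The next result is Thorisson's construction [14, Chapters 1 and 3], combined with Skorokhod's representation on the event where the vectors never meet.

**Proposition 2.1.** *Let $\gamma_n\to\gamma$ weakly be laws on $[0,1]^d$. Assume that $\gamma_n$ has a density $c_n$, and let $c$ be the density of the absolutely continuous part of $\gamma$. Every coupling satisfies*
$$P^*(\mathcal N\le n)\le\int c\wedge\inf_{m\ge n}c_m\,d\lambda .$$
*There is a coupling for which equality holds for all $n$ and $\hat{\mathbf U}_n\to\hat{\mathbf U}$ a.s. For this coupling,*
$$P^*(\mathcal N<\infty)=\int c\wedge\liminf_n c_n\,d\lambda. \tag{3}$$

**Proof.** See Appendix A. □

We call this the *maximal coupling*. It is exact as soon as $\gamma$ is absolutely continuous and $\liminf c_n\ge c$ a.e.

### 2.2. Stability of the distributional transform

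Weak convergence of $\gamma_n$ does not require discreteness. This follows from an elementary inequality; compare [8, Remark 4.1].

**Proposition 2.2.** *Let $F,F'$ be arbitrary cdfs, and let $C,C'$ be their copulas for a common randomizer. Then $\|C'-C\|_\infty\le(d+1)\|F'-F\|_\infty$. In particular, $\|C_n-C\|_\infty\to0$ a.s. for every $F$, every $R$ and every ergodic sample.*

**Proof.** Fix $\mathbf u\in(0,1)^d$, put $q_j=Q_j(u_j)$, and choose $w_j\in[0,1]$ with $G_j(q_j,w_j)=u_j$. For $\mathbf X'\sim F'$, independent of $\mathbf V$, let
$$E_j=\{X_j'<q_j\}\cup\{X_j'=q_j,\ V_j\le w_j\},\qquad u_j'=G_j'(q_j,w_j).$$
The event $E_j$ has probability $u_j'$ and is contained in $\{U_j'\le u_j'\}$, so these two events agree a.s. Hence $C'(\mathbf u')=P(\bigcap_jE_j)$. The same formula with $F$ in place of $F'$ gives $C(\mathbf u)$.

Given $\mathbf V$, the event $\bigcap_jE_j$ says that $\mathbf X'$ lies in an orthant, each face of which is open or closed. Thus $|C'(\mathbf u')-C(\mathbf u)|\le\|F'-F\|_\infty$. Finally, $|u_j'-u_j|\le\|F'-F\|_\infty$, and $C'$ is 1-Lipschitz in each variable. □

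For $a\in A_j$, let $I_j(a)=(G_j(a-),G_j(a))$. For $\mathbf x\in\prod_jA_j$, define the *cell* $I(\mathbf x)=\prod_jI_j(x_j)$ and put $\kappa(\mathbf x)=p(\mathbf x)/\prod_jp_j(x_j)$. If $R$ has a density $r$, then the density of $\gamma$ on $I(\mathbf x)$ is given by
$$c(\mathbf G(\mathbf x,\mathbf v))=\kappa(\mathbf x)\,r(\mathbf v),\qquad \mathbf v\in(0,1)^d. \tag{4}$$
The same formula describes the density $c_n$ of $\gamma_n$. For an ergodic sample, a.s., the endpoints of each $I_{nj}(a)$ converge to those of $I_j(a)$, and $\kappa_n(\mathbf x)\to\kappa(\mathbf x)$ for every $\mathbf x\in\prod_jA_j$.

## 3. Exact coupling for purely discrete data

### 3.1. Distributionally transformed empirical copulas

**Theorem 3.1.** *For a copula $R$, the following are equivalent.*

*(i) For every purely discrete $F$ and every ergodic sample of $F$, almost every realization admits representers $\hat{\mathbf U}_n\sim C_n$, $\hat{\mathbf U}\sim C$ and a finite random integer $\mathcal N$ such that*
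$$\hat{\mathbf U}_n=\hat{\mathbf U}\quad\text{for all }n\ge\mathcal N .$$

*(ii) $R$ has a density that is lower semicontinuous on $(0,1)^d$.*

**Proof.** *(ii) ⇒ (i).* The cells carry $\gamma$, so $\gamma$ is absolutely continuous. Let $\mathbf u=\mathbf G(\mathbf x,\mathbf v)\in I(\mathbf x)$. For large $n$ we have $\mathbf u=\mathbf G_n(\mathbf x,\mathbf v_n)$ with $\mathbf v_n\to\mathbf v$. By (4),
$$\liminf c_n(\mathbf u)=\liminf\kappa_n(\mathbf x)r(\mathbf v_n)\ge\kappa(\mathbf x)r(\mathbf v)=c(\mathbf u).$$
Propositions 2.1 and 2.2 give (i).

*(i) ⇒ (ii).* Let $F$ be uniform on $\{0,1\}^d$. Write $R_{\mathbf t}$ for the law of $\mathbf t\mathbf V$, and $|\nu|$ for the total mass of a measure $\nu$. Put $\delta_k=1/(k+2)$ and $B_k=(\frac12-\delta_k,\frac12+\delta_k)^d$. Let $\nu_k$ be the largest measure lying below $R_{\mathbf t}$ for every rational $\mathbf t\in B_k$. By monotone convergence, there is a nonempty finite set $T_k$ of such points for which the largest common minorant of $\{R_{\mathbf t}:\mathbf t\in T_k\}$ has mass at most $|\nu_k|+1/k$.

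*Step 1: a sample whose marginal frequencies visit every $T_k$.* List the elements of $T_1,T_2,\dots$ in succession. If $\mathbf t$ is the $l$th element, let $q_l$ be the product law on $\{0,1\}^d$ whose $j$th margin gives mass $t_j$ to $0$. The $q_l$ are positive and rational, and $q_l\to p$. Choose $n_1<n_2<\cdots$ such that $n_lq_l$ is integer-valued and $n_lq_l\ge n_{l-1}q_{l-1}$, with $n_0q_0=0$.

Fill positions $n_{l-1}+1,\dots,n_l$ with $b(\mathbf x)=n_lq_l(\mathbf x)-n_{l-1}q_{l-1}(\mathbf x)$ copies of each $\mathbf x$. Order them by giving the $i$th copy of $\mathbf x$ the label $i/b(\mathbf x)$ and sorting the labels. Then $np_n$ stays within a bounded distance of the segment from $n_{l-1}q_{l-1}$ to $n_lq_l$. Hence $p_n\to p$ and $p_{n_l}=q_l$.

Now add to all terms, modulo 2, a single uniform element of $\{0,1\}^d$. This gives an ergodic sample whose terms have cdf $F$, and which equals the deterministic sequence with probability $2^{-d}$. By (i), that sequence admits an exact coupling.

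*Step 2: $|\nu_k|\to1$.* The measures $\eta_k=P^*(\hat{\mathbf U}\in\cdot\,,\ \mathcal N\le k)$ increase to $\gamma$, and $\eta_k\le\gamma_m$ for $m\ge k$. For each $\mathbf t\in T_k$, there is $m\ge k$ such that $\gamma_m=(\prod_jt_j)R_{\mathbf t}$ on $O_k=(0,\frac12-\delta_k)^d$. So the restriction of $(\frac12+\delta_k)^{-d}\eta_k$ to $O_k$ lies below all $R_{\mathbf t}$, $\mathbf t\in T_k$. Its mass tends to $2^d\gamma((0,\frac12)^d)=1$. The choice of $T_k$ gives $|\nu_k|\to1$.

*Step 3: regularity of $R$.* The map $\mathbf t\mapsto R_{\mathbf t}$ is weakly continuous, so $\nu_k\le R_{\mathbf t}$ for all $\mathbf t\in B_k$. The average of $R_{\mathbf t}$ over $B_k$ is absolutely continuous, because all $V_j>0$ a.s. Thus $\nu_k$ has a density $e_k$. Since $\nu_k\le R_{(1/2,\dots,1/2)}$ and $|\nu_k|\to1$, the copula $R$ has a density $r$, which we extend by zero outside the cube.

Define
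$$r_*(\mathbf v)=\lim_{\varepsilon\downarrow0}\ \operatorname*{ess\,inf}_{\|\mathbf w-\mathbf v\|<\varepsilon}r(\mathbf w).$$
This function is lower semicontinuous, and $r_*\le r$ at Lebesgue points of $r$. By Fubini's theorem, for a.e. $\mathbf u\in(0,\frac12)^d$ we have $e_k(\mathbf u)\le r(\mathbf u/\mathbf t)/\prod_jt_j$ for a.e. $\mathbf t\in B_k$. The points $\mathbf u/\mathbf t$ fill a neighborhood of $2\mathbf u$, so
$$e_k(\mathbf u)\le(\tfrac12-\delta_k)^{-d}\,r_*(2\mathbf u).$$
Integration gives $|\nu_k|\le(1-2\delta_k)^{-d}\int r_*\,d\lambda$. Therefore $\int r_*\,d\lambda\ge1$, and $r=r_*$ a.e. □

By (2), we obtain the following strengthening of [6, Corollary 3.2].

**Corollary 3.2.** *Let $F$ be purely discrete, let the sample be ergodic, and let $R$ satisfy (ii). Then, with probability one,*
$$\sup_{B\ \mathrm{Borel}}|\gamma_n(B)-\gamma(B)|\to0 .$$

**Remark 1.** Condition (ii) holds for $\Pi$ and for every copula with a continuous density on the open cube. Absolute continuity alone does not suffice. For instance, let $s=1$ on a closed nowhere dense set of measure $1/2$ and $s=-1$ elsewhere. Then the copula density $1+s(v_1)s(v_2)$ has no lower semicontinuous version.

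The sample built in Step 1 is ergodic in the sense of [6], but it is not stationary. We do not claim that (ii) is necessary if only stationary samples are allowed. The averaging in Step 3 is the classical device which shows that a measure whose translates vary continuously in norm is absolutely continuous.

### 3.2. Empirical copulas regularized by convolution

Let $\mathbf Z$ have continuous marginal cdfs $K_j$, and let $0<h_n\to0$. Denote by $\tilde C_n$ the copula of $\mathbf X_n^*+h_n\mathbf Z$, where $\mathbf X_n^*\sim F_n$ is independent of $\mathbf Z$. In this subsection, $R$ is the copula of $\mathbf Z$.

**Theorem 3.3.** *Let the sample be ergodic.*

*(i) For every $F$, $\|\tilde C_n-C\|_\infty\to0$ a.s.*

*(ii) Let $F$ be purely discrete. Assume that the $Z_j$ are independent, with densities $k_j$ that are continuous on $\mathbb R$ and vanish at infinity, and that each set $\{k_j>0\}$ is an interval. Then, for almost every realization, $(\tilde C_n)$ and $C$ admit an exact coupling.*

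**Proof.** (i) Let $F^h$, $G_j^h$ and $C^h$ be the cdf, the margins and the copula of $\mathbf X+h\mathbf Z$, with $\mathbf Z$ independent of $\mathbf X$. Convolution does not increase the uniform distance between cdfs. So Proposition 2.2 gives $\|\tilde C_n-C^{h_n}\|_\infty\le(d+1)\|F_n-F\|_\infty$. By dominated convergence, as $h\downarrow0$,
$$G_j^h(x+hz)=\int K_j\Big(z+\frac{x-a}h\Big)\,dG_j(a)\to G_j(x,K_j(z)). \tag{5}$$
Hence $\mathbf G^h(\mathbf X+h\mathbf Z)\to\mathbf G(\mathbf X,\mathbf V)$, with $V_j=K_j(Z_j)$. Pólya's theorem gives $\|C^h-C\|_\infty\to0$.

(ii) Let $\tilde f_n$, $\tilde g_{nj}$ and $\tilde Q_{nj}$ be the joint density, the marginal densities and the marginal quantile functions of $\mathbf X_n^*+h_n\mathbf Z$. Then $\tilde C_n$ has density
$$\tilde c_n(\mathbf u)=\tilde f_n(\tilde{\mathbf Q}_n(\mathbf u))\Big/\prod_j\tilde g_{nj}(\tilde Q_{nj}(u_j)).$$
Fix $\mathbf u=\mathbf G(\mathbf x,\mathbf v)\in I(\mathbf x)$ and put $z_j=K_j^{-1}(v_j)$, so that $k_j(z_j)>0$. The limit (5) also holds for the smoothed empirical margins, because $\|G_{nj}-G_j\|_\infty\to0$. This limit is strictly increasing in $z$ near $z_j$. Therefore $\tilde Q_{nj}(u_j)=x_j+h_nz_{nj}$ with $z_{nj}\to z_j$.

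Since $\sum_a|p_{nj}(a)-p_j(a)|\to0$, dominated convergence gives
$$h_n\tilde g_{nj}(x_j+h_nz_{nj})=\sum_ap_{nj}(a)\,k_j\Big(z_{nj}+\frac{x_j-a}{h_n}\Big)\to p_j(x_j)k_j(z_j).$$
Moreover, $h_n^d\tilde f_n(\mathbf x+h_n\mathbf z_n)\ge p_n(\mathbf x)\prod_jk_j(z_{nj})$. Thus $\liminf\tilde c_n(\mathbf u)\ge\kappa(\mathbf x)=c(\mathbf u)$, and Proposition 2.1 applies. □

Compared with [6, Theorem 3.3], no subsequence is needed and the limit is identified. Part (ii) covers the Gaussian and Epanechnikov product kernels.

### 3.3. The coupling time

Let $R=\Pi$, and let the sample be strictly stationary with marginal $F$. Extend it to a two-sided sequence. Let $\rho(k)$ be the maximal correlation between square integrable functions of $(\mathbf X_i)_{i\le0}$ and of $(\mathbf X_i)_{i\ge k}$. We assume that
$$\sum_{k\ge1}\rho(k)<\infty. \tag{6}$$
This covers i.i.d. samples and stationary irreducible aperiodic finite Markov chains. For bounded $f$, put
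$$\bar f_m=\int f\,d(\mu_m-\mu),\qquad\sigma^2(f)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(\mathbf X_0),f(\mathbf X_k)).$$
Appendix B shows that, with a constant $L$ depending only on the sum in (6),
$$E\sup_{m\ge n}\bar f_m^2\le\frac{L\operatorname{Var}f(\mathbf X)}n, \tag{7}$$
$$\sqrt n\,E\sup_{m\ge n}(\bar f_m)^+\to\sqrt{2/\pi}\,\sigma(f),\qquad\sqrt n\,E(\bar f_n)^+\to\tfrac12\sqrt{2/\pi}\,\sigma(f). \tag{8}$$

Let $\mathbf X$ take its values in $\mathbb Z^d$. Write $\pi_j(\mathbf y|a)=P(\mathbf X_{-j}=\mathbf y\mid X_j=a)$, and let $a^+$ be the atom of $G_j$ that follows $a$. Set
$$\ell_{\mathbf x}(\mathbf z)=\frac{1\{\mathbf z=\mathbf x\}}{p(\mathbf x)}-\sum_j\frac{1\{z_j=x_j\}}{p_j(x_j)},\qquad f_{j,a}(\mathbf z)=1\{z_j\le a\},$$
$$\Gamma=\sqrt{\frac2\pi}\Bigg[\sum_{\mathbf x:\,p(\mathbf x)>0}p(\mathbf x)\,\sigma(\ell_{\mathbf x})+\sum_j\sum_a\sigma(f_{j,a})\sum_{\mathbf y}\big|\pi_j(\mathbf y|a)-\pi_j(\mathbf y|a^+)\big|\Bigg].$$
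Here $a$ runs over the atoms of $G_j$ with $G_j(a)<1$. The first sum accounts for errors in the heights of the cells, and the second for the displacement of their faces.

**Theorem 3.4.** *Let $R=\Pi$. Let $\mathbf X$ be $\mathbb Z^d$-valued, with $E\|\mathbf X\|^\beta<\infty$ for some $\beta>d$, and let the sample be strictly stationary and satisfy (6). Then $\Gamma<\infty$ and, for the maximal coupling,*
$$\sqrt n\,E\big[P^*(\mathcal N>n)\big]\to\Gamma,\qquad\sqrt n\,E\big[d_{TV}(\gamma_n,\gamma)\big]\to\Gamma/2 .$$
*For an i.i.d. sample, $\Gamma>0$ if and only if at least two components of $\mathbf X$ are nondegenerate.*

**Proof.** By Proposition 2.1,
$$P^*(\mathcal N>n)=\sum_{\mathbf x:\,p(\mathbf x)>0}\tau_n(\mathbf x),\qquad\tau_n(\mathbf x)=\int_{I(\mathbf x)}\sup_{m\ge n}(c-c_m)^+d\lambda .$$
Fix $\mathbf x$. A face $e$ of $I(\mathbf x)$ lies in a hyperplane $u_j=b_e$, where $b_e$ is $G_j(x_j)$ or $G_j(x_j-)$. Its inward displacement $\Delta_m^e$ is, respectively, $G_j(x_j)-G_{mj}(x_j)$ or $G_{mj}(x_j-)-G_j(x_j-)$. Faces with $b_e\in\{0,1\}$ do not move and are ignored. Every other face separates $I(\mathbf x)$ from a cell $I(\mathbf x^e)$. In sums over $e$, the index $j$ is the direction normal to $e$.

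*Step 1: one cell.* Let $\delta_n$ be the supremum, over $m\ge n$, of the errors of $p_m(\mathbf z)$, $G_{mj}(z_j)$ and $G_{mj}(z_j-)$. Here $\mathbf z$ runs over the at most $3^d$ points whose cells touch $I(\mathbf x)$. By (7), $E\delta_n^2=O(1/n)$. We claim that
$$\tau_n(\mathbf x)=p(\mathbf x)\sup_{m\ge n}(-\bar\ell_{\mathbf x,m})^++\sum_e\big(\pi_j(\mathbf x_{-j}|x_j)-\pi_j(\mathbf x_{-j}|x_j^e)\big)^+\sup_{m\ge n}(\Delta_m^e)^++O(\delta_n^2), \tag{9}$$
where the implied constant depends only on $F$ and $\mathbf x$.

All terms are bounded, so we may assume that $\delta_n$ is smaller than a suitable constant. Then, for $m\ge n$, almost every point of $I(\mathbf x)$ lies in one of the cells $I_m(\mathbf z)$. Also, $\kappa_m(\mathbf z)=\kappa(\mathbf z)+O(\delta_n)$ and
$$\kappa_m(\mathbf x)=\kappa(\mathbf x)(1+\bar\ell_{\mathbf x,m})+O(\delta_n^2).$$
Split $I(\mathbf x)$ into three parts.

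- The points within $\delta_n$ of two or more faces have volume $O(\delta_n^2)$.
- Consider a point within $\delta_n$ of exactly one face $e$, at depth $t$. It lies in $I_m(\mathbf x^e)$ if $\Delta_m^e>t$, and in $I_m(\mathbf x)$ if $\Delta_m^e<t$. For a.e. $t$, the integrand is therefore $(\kappa(\mathbf x)-\kappa(\mathbf x^e))^+1\{t<\sup_{m\ge n}\Delta_m^e\}+O(\delta_n)$. The cross-section has area $\prod_{l\ne j}p_l(x_l)+O(\delta_n)$.
- The remaining points have volume $\lambda(I(\mathbf x))+O(\delta_n)$. There the integrand is $\kappa(\mathbf x)\sup_{m\ge n}(-\bar\ell_{\mathbf x,m})^++O(\delta_n^2)$.

Adding the three contributions proves (9). By (8), $\sqrt n\,E\tau_n(\mathbf x)$ converges. The limits add up to $\Gamma$, since the two cells adjacent to a face contribute the positive and the negative part of the same difference.

*Step 2: domination.* The slab of $I(\mathbf x)$ of depth $\sup_{m\ge n}|\Delta_m^e|$ along $e$ has $\gamma$-mass at most $\pi_j(\mathbf x_{-j}|x_j)\sup_{m\ge n}|\Delta_m^e|$. Outside these slabs, $c_m=\kappa_m(\mathbf x)$ for all $m\ge n$, and
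$$1-\frac{\kappa_m(\mathbf x)}{\kappa(\mathbf x)}\le\Big(1-\frac{p_m(\mathbf x)}{p(\mathbf x)}\Big)^++\sum_j\Big(\frac{p_{mj}(x_j)}{p_j(x_j)}-1\Big)^+ .$$
Using (7) and $p(\mathbf x)\le p_j(x_j)$, we get
$$\sqrt n\,E\tau_n(\mathbf x)\le\sqrt L\Big[(d+1)\sqrt{p(\mathbf x)}+\sum_e\pi_j(\mathbf x_{-j}|x_j)\sqrt{b_e(1-b_e)}\Big].$$
Now $\sum_{\mathbf x}\sqrt{p(\mathbf x)}<\infty$, by the Cauchy–Schwarz inequality with weights $(1+\|\mathbf x\|)^{\pm\beta}$. Also $\sum_a\sqrt{G_j(a)(1-G_j(a))}<\infty$, by Markov's inequality and $\beta>2$. The bound is thus summable, and dominated convergence gives $\Gamma<\infty$ and the first limit.

Since $d_{TV}(\gamma_n,\gamma)=\int(c-c_n)^+d\lambda$, the same argument with $m=n$ in place of the supremum gives the second limit.

*Step 3: positivity.* Let the sample be i.i.d. and suppose that $\Gamma=0$. Then no $\pi_j(\cdot|a)$ depends on $a$, so the components are independent. In that case
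$$\sigma^2(\ell_{\mathbf x})=\prod_j(1+t_j)-1-\sum_jt_j,\qquad t_j=1/p_j(x_j)-1 .$$
This vanishes only if at most one $t_j$ is positive. Conversely, if at most one component is nondegenerate, then $C_n=C=\Pi$. □

**Remark 2.** Asymptotically, requiring agreement at all times $m\ge n$ doubles the failure probability of the best coupling at the single time $n$. When $\Gamma>0$, the optimal coupling time, averaged over the sample, has a finite moment of order $s>0$ exactly when $s<1/2$.

## 4. Arbitrary distributions

In this section $R=\Pi$ and $F$ is arbitrary. Let $S(\mathbf x)=\{j:x_j\notin A_j\}$ and
$$D_j=(0,1)\setminus\bigcup_{a\in A_j}\overline{I_j(a)} .$$
For $t\in D_j$, we have $Q_j(t)\notin A_j$ and $G_j(Q_j(t))=t$. Almost surely, $U_j\in D_j$ if and only if $j\in S(\mathbf X)$. Up to a set that is null for both $\lambda$ and $\gamma$, the cube is the disjoint union of countably many regions of three types:

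- (a) the cells $I(\mathbf x)$;
- (b) the sets $\{u_j\in D_j,\ \mathbf u_{-j}\in I\}$, where $I=\prod_{l\ne j}I_l(y_l)$ and $\mathbf y\in\prod_{l\ne j}A_l$;
- (c) the set where $u_j\in D_j$ for at least two indices $j$.

For a region of type (b), put $\phi(t)=P(\mathbf X_{-j}=\mathbf y\mid X_j=Q_j(t))$, and let $\phi_n$ and $I_n$ be the empirical versions of $\phi$ and $I$. Since $\mathbf V_{-j}$ is uniform and independent of $(\mathbf X,V_j)$, the law $\gamma$ is absolutely continuous on $\{\mathbf u_{-j}\in I\}$, and
$$c(\mathbf u)=\frac{\phi(u_j)}{\lambda(I)}\ \text{ for }\mathbf u_{-j}\in I,\qquad c_n(\mathbf u)=\frac{\phi_n(u_j)}{\lambda(I_n)}\ \text{ for }\mathbf u_{-j}\in I_n. \tag{10}$$

### 4.1. Convergence in total variation

Define
$$\alpha(\mathbf x)=\begin{cases}1,&S(\mathbf x)=\emptyset,\\ P(\mathbf X_{-j}=\mathbf x_{-j}\mid X_j=x_j),&S(\mathbf x)=\{j\},\\ 0,&|S(\mathbf x)|\ge2.\end{cases}$$

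**Theorem 4.1.** *Let $R=\Pi$ and let $F$ be arbitrary. For an ergodic sample,*
$$\limsup_n d_{TV}(\gamma_n,\gamma)\le1-E\alpha(\mathbf X)\quad\text{a.s.}$$
*Assume in addition that, a.s., no value outside $A_j$ occurs twice in coordinate $j$, for any $j$. This holds for i.i.d. samples. Then*
$$d_{TV}(\gamma_n,\gamma)\to1-E\alpha(\mathbf X)\quad\text{a.s.}$$

For i.i.d. samples, total variation convergence therefore holds exactly when, almost surely, at most one coordinate of $\mathbf X$ is not an atom and such a coordinate determines the others.

**Proof.** We have $1-d_{TV}(\gamma_n,\gamma)=\int c\wedge c_n\,d\lambda$. Since $c\wedge c_n\le c$, the regions can be treated one at a time.

On a cell, $c_n\to c$ pointwise. So the cells contribute $P(S(\mathbf X)=\emptyset)$ in the limit.

On a region of type (b), (10) shows that the integral equals $\int_{D_j}\phi\wedge\phi_n\,d\lambda+o(1)$. By Proposition 2.2 and the Lipschitz property of copulas, for every $s\in[0,1]$,
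$$\int_0^s\phi_n\,d\lambda=\gamma_n(u_j\le s,\ \mathbf u_{-j}\in I_n)\to\gamma(u_j\le s,\ \mathbf u_{-j}\in I)=\int_0^s\phi\,d\lambda .$$
As $0\le\phi_n\le1$, it follows that $\phi_n\to\phi$ weakly in $L^2(0,1)$. Hence
$$\int_{D_j}\phi\wedge\phi_n\,d\lambda\ \ge\int_{D_j}\phi\,\phi_n\,d\lambda\ \to\int_{D_j}\phi^2d\lambda=E\big[\alpha(\mathbf X);\,S(\mathbf X)=\{j\},\,\mathbf X_{-j}=\mathbf y\big]. \tag{11}$$
Summing over the regions proves the first assertion.

Now assume the condition on ties. The set $\{t:Q_{nj}(t)\in A_j\}$ has measure $\mu_n(x_j\in A_j)$, which tends to $1-\lambda(D_j)$. This set eventually contains any given point of any $I_j(a)$. Its intersection $H_{nj}$ with $D_j$ therefore has measure tending to zero.

For $t\in D_j\setminus H_{nj}$, the value $Q_{nj}(t)$ has been observed exactly once. Then $\phi_n(t)\in\{0,1\}$, so the two sides of the inequality in (11) differ by $o(1)$.

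Finally, let $j\ne l$. The set where $u_j\in D_j\setminus H_{nj}$, $u_l\in D_l\setminus H_{nl}$ and $c_n(\mathbf u)>0$ is covered, up to a null set, by $n$ boxes of volume $n^{-2}$. Thus
$$c_n\to0\quad\text{in Lebesgue measure on region (c)}, \tag{12}$$
and this region contributes zero in the limit. □

### 4.2. Exact coupling

Define
$$J(\mathbf x)=\sum_{j\in S(\mathbf x)}\int\frac{1\{\mathbf z_{-j}\ne\mathbf x_{-j}\}}{(G_j(z_j)-G_j(x_j))^2+p_j(z_j)}\,\mu(d\mathbf z).$$
An empty sum is zero, so $J(\mathbf X)=0$ a.s. for a purely discrete $F$.

**Theorem 4.2.** *Let $R=\Pi$, let $F$ be arbitrary, and let the sample be i.i.d. For almost every realization, the maximum of $P^*(\mathcal N<\infty)$ over all couplings is $P(J(\mathbf X)<\infty)$. It is attained by a coupling with $\hat{\mathbf U}_n\to\hat{\mathbf U}$ a.s. In particular, an exact coupling exists if and only if $J(\mathbf X)<\infty$ a.s.*

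The proof uses an auxiliary test of Wiener type for marked observations with ties. It is proved in Appendix C.

**Lemma 4.3.** *Let $(Y_i,\xi_i)$ be i.i.d. copies of $(Y,\xi)$, where $\xi\in\{0,1\}$ and $Y$ has cdf $G$ with jumps $p(\cdot)$. Let $u\in(0,1)$ lie outside $[G(a-),G(a)]$ for every atom $a$, and put $s(y)=(G(y)-u)^2+p(y)$. Let $q_n$ be the $\lceil nu\rceil$th order statistic of $Y_1,\dots,Y_n$. Let $\bar\xi_n$ be the average of the $\xi_i$ over those $i\le n$ for which $Y_i=q_n$.*

*(i) If $E[\xi/s(Y)]<\infty$, then $\bar\xi_n\to0$ a.s.*

*(ii) Otherwise, a.s., $\bar\xi_n=1$ for infinitely many $n$.*

**Proof of Theorem 4.2.** We evaluate (3) on each region.

On the cells, $c_n\to c$ and $J=0$.

On region (c), (12) gives $\liminf c_n=0$ a.e. Correspondingly, $J(\mathbf X)=\infty$ a.s. on $\{|S(\mathbf X)|\ge2\}$. Indeed, if $S(\mathbf x)$ contains $j$ and another index, then $\mathbf z_{-j}\ne\mathbf x_{-j}$ for $\mu$-a.e. $\mathbf z$. Hence
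$$J(\mathbf x)\ge\int_{D_j}(t-G_j(x_j))^{-2}dt .$$
This is infinite whenever $G_j(x_j)$ is a density point of $D_j$. That is a.s. the case on $\{j\in S(\mathbf X)\}$, since there $G_j(X_j)=U_j\in D_j$ and $U_j$ is uniform.

On a region of type (b), apply Lemma 4.3 with $Y=X_j$, $\xi=1\{\mathbf X_{-j}\ne\mathbf y\}$ and $u=u_j$. Then $\bar\xi_n=1-\phi_n(u_j)$ and $E[\xi/s(Y)]=J(\mathbf Q(\mathbf u))$. By (10) and Fubini's theorem, almost every realization satisfies
$$\liminf c_n(\mathbf u)=\frac{1\{J(\mathbf Q(\mathbf u))<\infty\}}{\lambda(I)}$$
for a.e. $\mathbf u$ in the region. Since $c\le1/\lambda(I)$, the integrand in (3) is $c(\mathbf u)1\{J(\mathbf Q(\mathbf u))<\infty\}$.

Summing over the regions and using $\mathbf X=\mathbf Q(\mathbf U)$ gives $P(J(\mathbf X)<\infty)$. Proposition 2.1 gives the remaining assertions. □

**Example.** Fix $b>3$. Starting from $[0,1]$, remove at step $k$ a centered open interval of length $b^{-k}$ from each of the $2^{k-1}$ remaining intervals. Let $B$ be the union of the removed intervals, so that $\lambda(B)=1/(b-2)$. Take an i.i.d. sample of $\mathbf X=(T,1_B(T))$, with $T$ uniform. By Theorem 4.1, $\gamma_n\to\gamma$ in total variation for every $b$.

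For $t\in B$, $J(t,1)$ is finite. For $t\notin B$, $J(t,0)=\int_B(z-t)^{-2}dz$. An interval removed at step $k$ lies entirely within distance $2^{1-k}$ of such a $t$. So $J(t,0)\ge\sum_kb^{-k}4^{k-1}$, which diverges for $b\le4$.

On the other hand, a removed interval $H$ satisfies
$$\int_{\mathbb R\setminus H}\min\{1,\lambda(H)/\operatorname{dist}(t,H)^2\}\,dt=4\sqrt{\lambda(H)} .$$
These numbers are summable when $b>4$, and then $J(t,0)<\infty$ for a.e. $t\notin B$. Thus
$$\max P^*(\mathcal N<\infty)=\begin{cases}1,&b>4,\\ 1/(b-2),&3<b\le4.\end{cases}$$
In particular, total variation convergence of empirical copulas does not imply exact coupling.

## 5. Consistency of dependence measures

Many measures of concordance are expectations of a bounded function of several independent representers. Kendall's tau, treated in [6, Section 4], uses two. Exact coupling handles all such functions at once, with no continuity assumption.

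**Corollary 5.1.** *Under the assumptions of Corollary 3.2, with probability one, the maximal coupling satisfies, for every $k\ge1$,*
$$\sup_{\psi}\Big|\int\psi\,d\gamma_n^{\otimes k}-\int\psi\,d\gamma^{\otimes k}\Big|\le k\,P^*(\mathcal N>n)\to0,$$
*where $\psi$ ranges over all Borel functions with values in $[0,1]$. Under the assumptions of Theorem 3.4, the expectation of the left-hand side is at most $(k\Gamma/2+o(1))/\sqrt n$.*

**Proof.** The left-hand side is at most $k\,d_{TV}(\gamma_n,\gamma)$. Apply (2) and Theorems 3.1 and 3.4. □

## Appendix

### A. Proof of Proposition 2.1

Put $g_0=0$, $g_n=c\wedge\inf_{m\ge n}c_m$, $g_\infty=\lim g_n$ and $\theta_n=\int g_n\,d\lambda$. For any coupling, the measure $P^*(\hat{\mathbf U}\in\cdot\,,\mathcal N\le n)$ lies below $\gamma$ and below every $\gamma_m$, $m\ge n$. It therefore has a density bounded by $g_n$. This proves the inequality.

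For the construction, write $\gamma_\infty=\gamma$ and take the following independent objects:

- an index $M$ with $P^*(M\le n)=\theta_n$ and $P^*(M=\infty)=1-\theta_\infty$;
- vectors $\mathbf Y_k$ with densities proportional to $g_k-g_{k-1}$;
- a sequence $(\mathbf W_n)_{1\le n\le\infty}$ with marginal laws $(\gamma_n-g_n\lambda)/(1-\theta_n)$.

A law whose normalizing constant vanishes is chosen arbitrarily. If $\theta_\infty<1$, the laws of $\mathbf W_n$ converge weakly to that of $\mathbf W_\infty$. By Skorokhod's theorem, we can then arrange that $\mathbf W_n\to\mathbf W_\infty$ a.s.

Set $\hat{\mathbf U}_n=\mathbf Y_M$ if $M\le n$, and $\hat{\mathbf U}_n=\mathbf W_n$ otherwise. Set $\hat{\mathbf U}=\mathbf Y_M$ if $M<\infty$, and $\hat{\mathbf U}=\mathbf W_\infty$ otherwise. These vectors have the required laws, $\hat{\mathbf U}_n\to\hat{\mathbf U}$ a.s., and $\mathcal N\le M$. □

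### B. Proof of (7) and (8)

We use Gordin's martingale decomposition [10]. For i.i.d. data, limit laws for suprema over $m\ge n$ of this kind are classical; see [11].

Assume that $f$ is centered, and let $\mathcal F_i=\sigma(\mathbf X_k,k\le i)$. Define
$$w_i=\sum_{k\ge1}E[f(\mathbf X_{i+k})\mid\mathcal F_i],\qquad\zeta_i=f(\mathbf X_i)+w_i-w_{i-1}.$$
Then $\|w_i\|_2\le\|f(\mathbf X)\|_2\sum_k\rho(k)$. The $\zeta_i$ are stationary ergodic martingale differences with variance $\sigma^2(f)$, and
$$m\bar f_m=\sum_{i\le m}\zeta_i+w_0-w_m .$$
Doob's inequality on the blocks $[2^ln,2^{l+1}n]$ gives $E\sup_{m\ge n}(m^{-1}\sum_{i\le m}\zeta_i)^2\le16E\zeta_1^2/n$. Also, $\sum_{m\ge n}m^{-2}E(w_0-w_m)^2\le8Ew_0^2/n$. This proves (7).

Stationary ergodic square integrable martingale differences satisfy the functional central limit theorem [2, Section 18], and $\max_{m\le n}|w_m|=o_P(\sqrt n)$. Apply this on $n\le m\le Tn$, and control $m>Tn$ by (7). Letting $T\to\infty$ gives
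$$\sqrt n\sup_{m\ge n}(\bar f_m)^+\xrightarrow{d}\sigma(f)\sup_{t\ge1}\frac{W(t)}t ,$$
where $W$ is a Brownian motion. By time inversion and reflection, the limit has the law of $\sigma(f)|W(1)|$. Likewise, $\sqrt n\,\bar f_n\xrightarrow{d}\sigma(f)W(1)$. Uniform integrability follows from (7), and (8) follows. □

### C. Proof of Lemma 4.3

Let $\varepsilon(y)$ be the distance from $u$ to $[G(y-),G(y)]$. Then $\varepsilon(Y)>0$ a.s., and $s\le2\varepsilon^2+3p$.

**(i)** By the Glivenko–Cantelli theorem, each observed value equals $q_n$ for only finitely many $n$. Fix $\eta>0$. It suffices to show that only finitely many values $y$ satisfy $q_n=y$ and $\bar\xi_n>\eta$ for some $n$.

*Values with $p(y)\le\varepsilon(y)^2$.* Here $s\le5\varepsilon^2$. Each value to be counted arises from an index $i$ with $\xi_i=1$ and $q_n=Y_i$ for some $n\ge i$. Condition on $(Y_i,\xi_i)=(y,1)$.

If $q_n=y$, at least $nu$ of the first $n$ observations are $\le y$, and fewer than $nu$ are $<y$. Use the first fact if $G(y)<u$, and the second if $G(y-)>u$. In either case $\Sigma_m\ge m\varepsilon-1$, where $m=n-1$ and $\Sigma_m$ is, up to sign, a centered sum of i.i.d. indicators formed from the other observations.

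By Hoeffding's lemma, $\exp(4\varepsilon\Sigma_m-2m\varepsilon^2)$ is a supermartingale. The maximal inequality gives
$$P(\Sigma_m\ge m\varepsilon-1\text{ for some }m\ge i-1)\le e^{4-2(i-1)\varepsilon^2}.$$
The sum over $i$ is at most an absolute constant times $\varepsilon^{-2}$. So the expected number of such indices is at most a constant times $E[\xi/s(Y)]$, which is finite.

*Values with $p(y)>\varepsilon(y)^2$.* These are atoms, and $s\le5p$. The marks of the successive observations equal to $y$ are i.i.d., with mean $\pi_y=P(\xi=1\mid Y=y)$. By the maximal ergodic inequality, their running average ever exceeds $\eta$ with probability at most $\pi_y/\eta$. The sum of $\pi_y$ over these atoms is at most $5E[\xi/s(Y)]$. The Borel–Cantelli lemma completes the proof of (i).

**(ii)** Let $\mathcal F_i$ be generated by the first $i$ pairs. For $n\ge i\ge2$, put
$$Z_{i,n}=1+\#\{k\le n:Y_k<Y_i\}-\lceil nu\rceil,$$
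$$E_i=\big\{\xi_i=1,\ s(Y_i)\le1/i,\ Y_i\notin\{Y_1,\dots,Y_{i-1}\},\ |Z_{i,i}|\le6\sqrt i\big\}.$$
Let $\beta_i=P(\xi=1,\ s(Y)\le1/i)$. The hypothesis gives $\sum_i\beta_i=\infty$.

If $s(y)\le1/i$, then $p(y)\le1/i$ and $|G(y-)-u|\le2/\sqrt i$. Given $Y_i=y$, this value is new with probability at least $(1-1/i)^{i-1}>1/3$. Moreover, $Z_{i,i}$ has conditional mean at most $4\sqrt i$ in absolute value, and conditional variance at most $i/4$. Chebyshev's inequality yields
$$P(E_i)\ge(\tfrac13-\tfrac1{16})\beta_i\ge\beta_i/4 .$$
The variables $b_i=P(E_i\mid\mathcal F_{i-1})$ thus satisfy $0\le b_i\le\beta_i$ and $Eb_i\ge\beta_i/4$. For every $n$, it follows that
$$P\Big(\sum_{i\le n}b_i\ge\frac18\sum_{i\le n}\beta_i\Big)\ge\frac18 .$$
Hence $P(\sum_ib_i=\infty)\ge1/8$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_i$ occur with probability at least $1/8$.

Now condition on $\mathcal F_i$, on the event $E_i$, and write $y=Y_i$. With probability at least $(1-1/i)^i\ge1/4$, the value $y$ does not recur up to time $2i$. Given this, $Z_{i,2i}-Z_{i,i}$ differs by at most 1 from $N-iu$, where $N$ is binomial with parameters $i$ and
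$$t=\frac{G(y-)}{1-p(y)},\qquad|t-u|\le\frac3{\sqrt i}.$$
By the Berry–Esseen theorem, there is $c_0=c_0(u)>0$ such that, for large $i$, this increment is larger than $6\sqrt i$ with probability at least $c_0$. It is also smaller than $-6\sqrt i$ with probability at least $c_0$.

The integer sequence $n\mapsto Z_{i,n}$ moves by at most one at each step. So, with probability at least $c_0$, it vanishes at some $n\in[i,2i]$. At that time, $q_n=Y_i$ is an untied observation with mark 1. Therefore, for large $i$,
$$P(\bar\xi_n=1\text{ for some }n\ge i\mid\mathcal F_i)\ge c_0/4\quad\text{on }E_i .$$
For each fixed $k$, apply Lévy's zero–one law to the event $\{\bar\xi_n=1\text{ for some }n\ge k\}$. It shows that this event holds a.s. when infinitely many $E_i$ occur. So $\{\bar\xi_n=1\text{ infinitely often}\}$ has probability at least $1/8$. This event is invariant under finite permutations of the sample, and the Hewitt–Savage law gives it probability one. □
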